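# Where the ε-Subdifferential Optimality Condition Fails in Maximizing a Convex Quadratic Function over Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible point maximizes a convex function over a closed convex set exactly when, for every ε > 0, the ε-subdifferential there is contained in the set of ε-normal directions. We ask for which sets of values of ε this inclusion can fail at a stationary point of a convex quadratic function over an intersection of $m$ ellipsoids in $\mathbb R^n$. With one ellipsoid, the failure set is an interval. With two, every union of $k$ bounded open intervals of $(0,+\infty)$ occurs, in dimension at most $6\sqrt k+1$. For $m,n\geqslant2$, the largest $k$ for which all such unions occur has order $mn^2$. It is asymptotic to $mn^2/4$ when both $m$ and $n$ tend to infinity.

**Key words:** global optimality condition, ε-subdifferential, convex quadratic constraints, determinantal representation

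## 1. Introduction

Maximizing a convex quadratic function over ellipsoids is one of the few nonconvex problems whose global solutions have an explicit characterization. The problem reads

$$(\mathcal P_m)\quad\begin{cases}\text{maximize}& f(x):=\frac12\langle Ax,x\rangle+\langle a,x\rangle+\alpha\\ \text{subject to}& x\in C:=\{x\in\mathbb R^n: g_1(x)\leqslant0,\dots,g_m(x)\leqslant0\},\end{cases}$$

where $A\ne0$ is positive semidefinite, the $g_i$ are quadratic with positive definite Hessians, and Slater's condition holds. Hiriart-Urruty [11] starts from his general criterion: $\bar x\in C$ is a global maximizer if and only if

$$\partial_\varepsilon f(\bar x)\subset N_\varepsilon(C,\bar x)\tag{1}$$

for all $\varepsilon>0$. He then eliminates $\varepsilon$, one direction at a time.

Here we study the eliminated variable. Let $\bar x$ be a stationary point, and call

$$E:=\{\varepsilon>0:\ \text{(1) is false}\}$$

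its *failure set*. Our question is: *which sets are failure sets, and how many variables and constraints does it take to produce them?* Since the data are only quadratic, one might expect the outcome of (1) at some values of $\varepsilon$ to restrict its outcome at others.

Earlier work concerns whether $E$ is empty and whether it accumulates at $0$. Emptiness is the subject of [11] and, for polyhedra, of Danninger and Bomze [5]. Dür [8] showed that (1) for all small $\varepsilon$ implies local optimality, and Bomze and Lemaréchal [4] proved a converse under strong convexity. Searching for a failing $\varepsilon$ is the escape step in a recent method for box constraints [1]. We know of no earlier study of the possible shapes of $E$.

For $m=1$ the expectation is correct: $E$ is an interval (Theorem 3). For $m=2$ it is false in the strongest sense: if the dimension may grow, every finite union of bounded open intervals is a failure set (Theorem 4). To quantify this, let $K(m,n)$ be the largest $k$ such that every union of at most $k$ bounded open intervals of $(0,+\infty)$ is the failure set of a stationary point of some $(\mathcal P_m)$ in $\mathbb R^n$. Theorem 5 states that

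$$\frac{mn^2}{81}\leqslant K(m,n)\leqslant\frac{(m+1)(n+1)(n+2)}4\qquad(m,n\geqslant2),$$

and that $K(m,n)\sim mn^2/4$ as $m,n\to\infty$. The upper bound merely counts coefficients. Asymptotically, therefore, each coefficient of the data yields one freely chosen endpoint of $E$.

The closest geometric result is due to Degtyarev, Itenberg and Kharlamov [6]. Using determinantal representations of plane curves, they showed that three real quadrics in $\mathbb P^n$ can intersect in order $n^2$ components. We borrow from them the use of such representations. Our problem requires in addition convex data and components in exactly prescribed positions. The two kinds of representation that we combine in Section 2.2, definite and of index two, are those appearing in the description of empty intersections of three quadrics; see Blekherman and Dunbar [2] and the references there.

## 2. The failure set

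Recall that $\partial_\varepsilon f(\bar x)$ consists of the $s$ with $f(x)\geqslant f(\bar x)+\langle s,x-\bar x\rangle-\varepsilon$ on $\mathbb R^n$, and $N_\varepsilon(C,\bar x)$ of the $s$ with $\langle s,x-\bar x\rangle\leqslant\varepsilon$ on $C$. We write $B[w]:=\langle Bw,w\rangle$ for a symmetric matrix $B$, and $\|d\|_A:=A[d]^{1/2}$. We normalize $f(\bar x)=0$ and put

$$\ell(x):=-\langle\nabla f(\bar x),x-\bar x\rangle,\qquad\text{so that}\qquad f(x)=\tfrac12\|x-\bar x\|_A^2-\ell(x).$$

The point $\bar x\in C$ is *stationary* if $\ell\geqslant0$ on $C$, that is, if it is a Karush–Kuhn–Tucker (KKT) point.

The support function of $\partial_\varepsilon f(\bar x)$ is $d\mapsto\langle\nabla f(\bar x),d\rangle+\sqrt{2\varepsilon}\,\|d\|_A$ (see [11, Section 2.1]). Hence $\varepsilon\in E$ if and only if some $x\in C$ satisfies

$$\sqrt{2\varepsilon}\,\|x-\bar x\|_A>\varepsilon+\ell(x).\tag{2}$$

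Completing the square turns (2) into

$$f(x)>\tfrac12\big(\sqrt{2\varepsilon}-\|x-\bar x\|_A\big)^2.\tag{3}$$

At a stationary point we may also square both sides of (2). The set defined by (2) is open and bounded, and it is semialgebraic by the Tarski–Seidenberg theorem [3]. This gives the following.

THEOREM 1. *At a stationary point of $(\mathcal P_m)$, the set $E$ is a finite union of bounded open intervals. Moreover, $\varepsilon\in E$ if and only if $\max_CF_\varepsilon>0$, where*

$$F_\varepsilon(x):=f(x)-\frac{(\ell(x)-\varepsilon)^2}{4\varepsilon}.$$

To produce a prescribed $E$, we shall perturb a problem that has a whole curve of global maximizers. Consider:

- a problem $(\mathcal P_p)$ with $A$ positive definite;
- a continuous arc $\gamma:[\theta_0,\theta_1]\to\mathbb R^n$, smooth on $(\theta_0,\theta_1)$, with $\bar x:=\gamma(\theta_0)$;
- an affine map $w$ from $\mathbb R^n$ to a Euclidean space, with $w(\bar x)=0$;
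- an isometric involution $\iota$, possibly the identity, which fixes $\bar x$, preserves $f$ and each $g_i$, and satisfies $w\circ\iota=\pm w$.

Let $\Gamma$ be the union of the arc and its image under $\iota$. We call these data a *ridge of capacity $\nu$* if the following four conditions hold.

**(R1)** On $\Gamma$ we have $f=g_1=0$ and $g_2,\dots,g_p\leqslant0$. The point $\bar x$ is a KKT point. For $\theta_0<\theta<\theta_1$, the gradients of the constraints active at $\gamma(\theta)$ are linearly independent, and $\nabla f$ is a combination of them with all coefficients positive.

**(R2)** There are $c,L>0$ such that, whenever $g_1(x)\leqslant1$ and $g_2(x),\dots,g_p(x)\leqslant0$,

$$f(x)+c\operatorname{dist}(x,\Gamma)^2\leqslant L\max\{g_1(x),0\}.$$

**(R3)** We have $\gamma(\theta)\ne\bar x$ for $\theta>\theta_0$, and $(\ell\circ\gamma)'>0$ on some interval $(\theta_0,\theta')$.

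**(R4)** We have $w(\gamma(\theta))=\tau(\theta)s(\theta)$, where $s$ is smooth and nonzero on $[\theta_0,\theta_1]$ and the scalar $\tau$ is positive on $(\theta_0,\theta_1)$. Put $P_B:=B[s]$. For any nodes in $(\theta_0,\theta_1)$ with multiplicities adding up to at most $\nu$:

- the Hermite data of $P_B$ at these nodes can be prescribed arbitrarily;
- some $P_B$ has exactly these zeros in $[\theta_0,\theta_1]$, with exactly these multiplicities.

Fix a ridge, an integer $m'\geqslant1$, and a set

$$U=\bigcup_{i=1}^k(a_i,b_i),\qquad0\leqslant a_1<b_1\leqslant a_2<\dots<b_k,\qquad 1\leqslant k\leqslant m'\lfloor\nu/2\rfloor.$$

We shall obtain $E=U$ by replacing $g_1$ with $m'$ perturbed copies of itself.

On $\Gamma$ we have $\ell=\frac12\|\cdot-\bar x\|_A^2$. By (R3), there is $\varepsilon_0>0$ such that $\ell\circ\gamma$ takes each value $\varepsilon\in[0,\varepsilon_0]$ at exactly one parameter $\theta(\varepsilon)$, and $\theta(\cdot)$ is smooth with positive derivative on $(0,\varepsilon_0]$. Put $x_\varepsilon:=\gamma(\theta(\varepsilon))$. Multiplying $f$ by a positive constant multiplies $E$ by that constant, so we may assume $b_k<\varepsilon_0$.

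*Choice of the signs.* The *gaps* of $U$ are the intervals $[b_i,a_{i+1}]$ for $i<k$, together with one outer gap. The outer gap is $[0,a_1]\cup[b_k,\infty)$ if $a_1>0$, and $[b_k,\infty)$ otherwise. The *nodes* of a gap are its positive endpoints, and a one-point gap has one double node.

Distribute the $k$ gaps among $m'$ groups, with at most $\lfloor\nu/2\rfloor$ in each. By (R4), choose $B_j$ so that the zeros of $P_j:=P_{B_j}$ are exactly the $\theta(\zeta)$, with $\zeta$ running over the nodes of group $j$ with their multiplicities. After changing the sign of $B_j$ if necessary, $P_j(\theta)>0$ exactly when $\ell(\gamma(\theta))$ lies in no gap of group $j$. In particular,

$$\min_jP_j(\theta)\geqslant0\ \Longrightarrow\ \ell(\gamma(\theta))\in\overline U.\tag{4}$$

*Exact placement of the endpoints.* For $B$ near $0$, let

$$V(\varepsilon,B):=\max\{F_\varepsilon(x):g_1(x)\leqslant B[w(x)],\ g_2(x),\dots,g_p(x)\leqslant0\}.$$

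By (R2), $V(\varepsilon,0)=0$ for $0<\varepsilon\leqslant\varepsilon_0$, and the only maximizers are $x_\varepsilon$ and $\iota x_\varepsilon$.

Let $\zeta$ be a node. Projecting onto $\Gamma$ shows that, near $x_\zeta$,

$$|x-x_\zeta|=O\big(\operatorname{dist}(x,\Gamma)+|\ell(x)-\zeta|\big).$$

So, by (R2), $F_\zeta\leqslant-c'|x-x_\zeta|^2$ at nearby feasible points of $(\mathcal P_p)$, for some $c'>0$. Also $\nabla F_\zeta(x_\zeta)=\nabla f(x_\zeta)$. Together with (R1), this gives linear independence, strict complementarity and the second-order sufficient condition at $x_\zeta$.

The KKT system therefore has a nonsingular Jacobian. It has a locally unique smooth solution $x(\varepsilon,B)$ near $(\zeta,0)$, as in classical sensitivity analysis [9]. By compactness and Slater's condition, global maximizers tend to $\{x_\zeta,\iota x_\zeta\}$ as $(\varepsilon,B)\to(\zeta,0)$, and their multipliers converge by linear independence. Hence they are $x(\varepsilon,B)$ and $\iota x(\varepsilon,B)$, and $V$ is smooth near $(\zeta,0)$.

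It follows that $\widetilde V(\varepsilon,B,\delta):=V(\varepsilon,\delta B)/\delta$ extends smoothly to $\delta=0$. If $\mu_1(\varepsilon)>0$ is the multiplier of $g_1$ at $x_\varepsilon$, then

$$\widetilde V(\varepsilon,B,0)=\mu_1(\varepsilon)\,\tau(\theta(\varepsilon))^2\,P_B(\theta(\varepsilon)).\tag{5}$$

For group $j$, impose $\widetilde V(\zeta,B,\delta)=0$ at each of its nodes, and also $\partial\widetilde V/\partial\varepsilon=0$ at each double node. At $\delta=0$ these equations are linear in $B$, independent by (5) and (R4), and satisfied by $B_j$. The implicit function theorem gives a smooth solution $B_j(\delta)$ with $B_j(0)=B_j$. Define

$$C_\delta:=\{x:\ g_1(x)\leqslant\delta B_j(\delta)[w(x)]\ \ (1\leqslant j\leqslant m'),\ \ g_2(x),\dots,g_p(x)\leqslant0\}.$$

For small $\delta>0$, this is an intersection of $p-1+m'$ ellipsoids satisfying Slater's condition. The perturbations vanish to second order at $\bar x$, so $\bar x$ is still stationary. Let $E_\delta$ be its failure set.

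Let $\zeta$ be a node of group $j$, of multiplicity $e\in\{1,2\}$. The quotient $\widetilde V(\varepsilon,B_j(\delta),\delta)/(\varepsilon-\zeta)^e$ extends continuously across $\varepsilon=\zeta$ and is nonzero at $(\zeta,0)$. So on an open interval $W_\zeta\ni\zeta$, independent of small $\delta>0$,

$$V(\varepsilon,\delta B_j(\delta))>0\iff P_j(\theta(\varepsilon))>0\iff\varepsilon\in U.$$

For $j'\ne j$ we have $B_j[w(x_\zeta)]=0<B_{j'}[w(x_\zeta)]$. After shrinking $W_\zeta$, the maximizer $x(\varepsilon,\delta B_j(\delta))$ therefore satisfies the other perturbed constraints as well. Thus $\max_{C_\delta}F_\varepsilon=V(\varepsilon,\delta B_j(\delta))$ on $W_\zeta$. With $W:=\bigcup_\zeta W_\zeta$, Theorem 1 gives $E_\delta\cap W=U\cap W$.

*Failure on $U\setminus W$.* All the $P_j(\theta(\varepsilon))$ are positive on the closure of $U\setminus W$. For small $\delta$ the same holds with $B_j(\delta)$ in place of $B_j$. So for $\varepsilon\in U\setminus W$, all $m'$ perturbed constraints are strict at $x_\varepsilon$.

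By (R1), choose $d$ with $\langle\nabla g_1(x_\varepsilon),d\rangle=1$ and with $\langle\nabla g_i(x_\varepsilon),d\rangle$ negative and small for the other active constraints. Then $d$ is a feasible ascent direction for $F_\varepsilon$ on $C_\delta$. Since $F_\varepsilon(x_\varepsilon)=0$, we get $\varepsilon\in E_\delta$.

*No failure outside $U\cup W$.* Suppose that $\varepsilon_\delta\in E_\delta\setminus(U\cup W)$ along a sequence $\delta\to0$, and let $x^\delta\in C_\delta$ satisfy (3). These points are bounded and $f(x^\delta)>0$, so (R2) gives $g_1(x^\delta)>0$. Writing $w^\delta:=w(x^\delta)$, we obtain

$$B_j(\delta)[w^\delta]>0\ \text{ for all }j,\qquad f(x^\delta)+c\operatorname{dist}(x^\delta,\Gamma)^2=O(\delta|w^\delta|^2).\tag{6}$$

Applying $\iota$ and passing to a subsequence, we may assume that a point of $\Gamma$ nearest to $x^\delta$ is $\gamma(\theta_\delta)$, with $\theta_\delta\to\theta$. By (6),

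$$|w^\delta-\tau(\theta_\delta)s(\theta_\delta)|=O(\sqrt\delta\,|w^\delta|).$$

So the direction of $w^\delta$ tends to that of $s(\theta)$, and $P_j(\theta)\geqslant0$ for all $j$. Moreover, $x^\delta\to\gamma(\theta)$ and $f(x^\delta)\to0$. By (3) and (4), $\varepsilon_\delta\to\ell(\gamma(\theta))\in\overline U$. But $U\cup W$ contains every positive number close enough to $\overline U$, a contradiction.

Thus $E_\delta=U$ for small $\delta>0$. The ridge itself has empty failure set, and we have proved the following.

THEOREM 2. *If there is a ridge of capacity $\nu$ with $p$ constraints in $\mathbb R^n$, then*

$$K(m,n)\geqslant(m-p+1)\lfloor\nu/2\rfloor\quad\text{for all }m\geqslant p.$$

Note also that $K(m,n)$ is nondecreasing in $n$. Indeed, adding the square of a new variable to each $g_i$, and leaving $f$ alone, does not change $E$.

### 2.1. THE FAILURE SET FOR ONE INEQUALITY CONSTRAINT

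Let $\bar x=0$ be stationary in $(\mathcal P_1)$. If $\ell=0$, then (2) shows that $E$ is an interval. Otherwise, after scaling the constraint,

$$C=\{x:\tfrac12Q[x]\leqslant\ell(x)\}$$

with $Q$ positive definite.

Inequality (2) persists when $x$ is multiplied by a factor greater than one. It therefore suffices to test the boundary points $x=2\ell(d)d$, where $Q[d]=1$. For such a point, (2) holds exactly when $A[d]>1$ and $t_-(d)<\sqrt{2\varepsilon}<t_+(d)$, where

$$t_\pm(d):=2|\ell(d)|\Big(\sqrt{A[d]}\pm\sqrt{A[d]-1}\Big).$$

The functions $t_\pm$ are continuous on $D:=\{d:Q[d]=1<A[d]\}/\pm$. This set is connected, because it deformation retracts onto the projectivized positive spectral subspace of $A-Q$.

If $\varepsilon>0$ is not in $E$, the closed sets $\{t_+\leqslant\sqrt{2\varepsilon}\}$ and $\{t_-\geqslant\sqrt{2\varepsilon}\}$ cover $D$. They are disjoint, since $t_-=t_+$ only where both vanish. So one of them is empty, and $E$ lies entirely on one side of $\varepsilon$.

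THEOREM 3. *At a stationary point of $(\mathcal P_1)$, in any dimension, the failure set is an open interval, possibly empty.*

### 2.2. THE FAILURE SET FOR TWO INEQUALITY CONSTRAINTS

Fix $N\geqslant2$ and put $\nu:=N(N+1)/2-1$. We construct a ridge of capacity $\nu$ with two constraints in $\mathbb R^{3N-2}$. For a pair $S=(S_1,S_2)$ of symmetric $N\times N$ matrices, let

$$\Phi(S):=\det(I-\lambda_1S_1-\lambda_2S_2).$$

The map $\Phi$ takes values in the affine space of polynomials $h(\lambda_1,\lambda_2)$ of degree at most $N$ with $h(0)=1$, which has dimension $N(N+3)/2$. We use two known results:

- (Dixon [7]) A general complex ternary form is the determinant of a symmetric matrix of linear forms. Thus, over $\mathbb C$, the image of $\Phi$ is dense.
- (Helton and Vinnikov [10]) Let $h$ be real of degree $N$ with $h(0)=1$. If $t\mapsto h(t\lambda)$ has only real zeros for each $\lambda\in\mathbb R^2$, then $h=\Phi(S)$ for a real symmetric pair $S$.

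#### 2.2.1. *Two pencils with the same spectrum*

Let $J:=\operatorname{diag}(-1,-1,1,\dots,1)$, and define a symmetric pair $T^0$ by

$$JT_1^0=e_1e_1^\top-e_2e_2^\top,\qquad JT_2^0=e_1e_2^\top+e_2e_1^\top.$$

For a real symmetric pair $T$, put

$$h:=\det(I-\lambda_1JT_1-\lambda_2JT_2)=\Phi(J^{1/2}TJ^{1/2}).$$

The critical values of $\Phi$ over $\mathbb C$, the reducible polynomials and those of degree less than $N$ lie in a proper algebraic subset. By Dixon's theorem, we can therefore choose a real $T$ arbitrarily close to $T^0$ for which $h$ has degree $N$, is irreducible over $\mathbb C$, and is a regular value of $\Phi$.

Take $T$ close enough to $T^0$. For every unit vector $\lambda$, the $J$-selfadjoint matrix $\lambda_1JT_1+\lambda_2JT_2$ then has simple real eigenvalues near $1$ and $-1$. Their eigenvectors span a plane on which $J$ is negative definite. The $J$-orthogonal complement of this plane is invariant, and $J$ is positive definite on it. So the other eigenvalues, which are near $0$, are also real.

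The Helton–Vinnikov theorem now gives $h=\Phi(S)$ with $S$ real. Put $S(\theta):=S_1+\theta S_2$ and $T(\theta):=T_1+\theta T_2$. Then $S(\theta)$ and $JT(\theta)$ have the same eigenvalues. For small $\theta$, the largest one, $\rho(\theta)$, is simple. Let $s(\theta)$ be a corresponding analytic unit eigenvector of $S(\theta)$. Since $h$ is irreducible, $S_1$ and $S_2$ have no common invariant subspace in $\mathbb C^N$ other than $0$ and $\mathbb C^N$.

*The functions $s_is_j$, $i\leqslant j$, are linearly independent.* Suppose $B[s(\theta)]\equiv0$. At $\lambda=(1,\theta)/\rho(\theta)$, the adjugate of $I-\lambda_1S_1-\lambda_2S_2$ is a multiple of $ss^\top$. Hence the polynomial

$$\operatorname{tr}\big(B\operatorname{adj}(I-\lambda_1S_1-\lambda_2S_2)\big)$$

vanishes at infinitely many points of the irreducible curve $h=0$. Its degree is less than $N$, so it is zero. Thus $(B,0)$ and $(0,B)$ belong to $\ker d\Phi(S)$.

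By regularity, this kernel has dimension $N(N+1)-N(N+3)/2=N(N-1)/2$. It contains the pairs $(\Omega S_1-S_1\Omega,\ \Omega S_2-S_2\Omega)$ with $\Omega$ skew-symmetric. Such a pair is nonzero when $\Omega\ne0$, since otherwise the eigenspaces of $\Omega$ would be common invariant subspaces. These pairs therefore fill the kernel.

By irreducibility, some $S(\theta)$ has simple spectrum. Write $(-\theta B,B)$ in the form just described. Then $\Omega$ commutes with $S(\theta)$, so $\Omega=0$, and $B=0$ as claimed.

*Normalization.* The Wronskian of the $\nu+1$ analytic functions $s_is_j$ is consequently nonzero at some arbitrarily small $\theta^*$. Replacing $S_1,T_1$ by $S(\theta^*),T(\theta^*)$, we may assume $\theta^*=0$. By Rolle's theorem and compactness, there is $\bar\theta>0$ such that

$$\text{for }B\ne0,\ B[s]\text{ has at most }\nu\text{ zeros in }[-\bar\theta,\bar\theta],\text{ counted with multiplicity.}\tag{7}$$

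Let $\xi^+(\theta)$ and $\xi^-(\theta)$ be the eigenvectors of $JT(\theta)$ for its largest and smallest eigenvalues, normalized by $\xi^+_1=\xi^-_2=1$. After a $J$-orthogonal change of basis close to the identity, $\xi^+(0)=e_1$ and $\xi^-(0)=e_2$. For $T=T^0$, their derivatives at $0$ are $e_2/2$ and $-e_1/2$. Taking $T$ close to $T^0$ and $\bar\theta$ small, we thus have

$$|(\xi^+)'-e_2/2|\leqslant\tfrac1{20},\qquad|(\xi^-)'+e_1/2|\leqslant\tfrac1{20}\qquad\text{on }[-\bar\theta,\bar\theta].\tag{8}$$

#### 2.2.2. *A ridge on two ellipsoids*

Let $x=(u,v,w)\in\mathbb R^{N-2}\times\mathbb R^N\times\mathbb R^N$, and let $\iota$ change the sign of $w$. For small $\eta$, with $0<\eta\leqslant\min\{1/2,\bar\theta/8\}$, put $\xi(x):=(1,\eta\langle s(0),v\rangle,u)\in\mathbb R^N$ and

$$\begin{aligned}q_0&:=J[\xi]+|v|^2+|w|^2=|x|^2-1-\eta^2\langle s(0),v\rangle^2,\\ q_i&:=T_i[\xi]+S_i[v]+S_i[w]\qquad(i=1,2),\\ M_\theta&:=\rho(\theta)q_0-q_1-\theta q_2\\&\phantom{:}=(\rho J-T(\theta))[\xi]+(\rho I-S(\theta))[v]+(\rho I-S(\theta))[w].\end{aligned}$$

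*The curve.* Define

$$\beta(\theta):=\frac{\xi^+_2(\theta)}{\eta\langle s(0),s(\theta)\rangle},\qquad X(\theta,\tau):=(\xi_3^+,\dots,\xi_N^+,\ \beta s,\ \tau s),\qquad\sigma:=-J[\xi^+]-\beta^2.$$

Then $\xi(X)=\xi^+(\theta)$, so $M_\theta$ and its gradient vanish at $X(\theta,\tau)$. Differentiating the eigenvalue equations gives $T_2[\xi^+]=\rho'J[\xi^+]$ and $S_2[s]=\rho'$. Hence

$$q_0(X)=\tau^2-\sigma(\theta),\qquad q_2(X)=\rho'q_0(X),\qquad q_1(X)=(\rho-\theta\rho')q_0(X).\tag{9}$$

As $\eta\to0$, the function $t\mapsto\sigma(\eta t)$ tends in $C^2[-8,8]$ to $1-(\xi_2^+)'(0)^2t^2$. By (8), we can fix $\eta$ so that $\sigma$ is strictly concave on $[-8\eta,8\eta]$ and has two simple zeros $\theta_0<0<\theta_1$ in its interior. Set

$$\gamma(\theta):=X\big(\theta,\sqrt{\sigma(\theta)}\big),\qquad\theta_0\leqslant\theta\leqslant\theta_1.$$

By (9), the functions $q_0,q_1,q_2$ vanish on $\Gamma$.

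*An error bound.* Let $|x|\leqslant2$, so that $|\xi|\leqslant3$. By (8), the function $\theta\mapsto\langle J\xi,\xi^-(\theta)\rangle$ has derivative at least $1/4$. Its absolute value at $0$ is at most $2\eta$. It therefore vanishes at some $\theta=\theta_x\in[-8\eta,8\eta]$.

On the $J$-orthogonal complement of $\xi^-(\theta)$, the form $\rho J-T(\theta)$ is positive semidefinite with kernel $\mathbb R\xi^+(\theta)$. The form $\rho I-S(\theta)$ is positive semidefinite with kernel $\mathbb Rs(\theta)$. Hence $M_\theta(x)=\Delta^2$ for some $\Delta\geqslant0$, and $\xi,v,w$ are within $O(\Delta)$ of the lines $\mathbb R\xi^+,\mathbb Rs,\mathbb Rs$, uniformly in $x$.

Comparing first coordinates gives $\xi=\xi^++O(\Delta)$. Comparing second coordinates then gives $v=\beta s+O(\Delta)$. So $x=X(\theta,\tau)+O(\Delta)$ for some $|\tau|\leqslant2$, and (9) yields

$$|\tau^2-\sigma(\theta)|\leqslant|q_0(x)|+O(\Delta).$$

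The function $\tau^2-\sigma(\theta)$ has nonzero gradient on its zero set. The distance from $(\theta,\tau)$ to that set is thus $O(|\tau^2-\sigma(\theta)|)$. Consequently, for some $c>0$,

$$c\operatorname{dist}(x,\Gamma)^2\leqslant M_{\theta_x}(x)+q_0(x)^2\qquad(|x|\leqslant2).\tag{10}$$

*The problem.* Put

$$g_1:=q_0+\kappa q_2,\qquad g_2:=q_0-\kappa q_2,\qquad f:=q_1+\Lambda q_0.$$

For small $\kappa>0$, both $g_i$ are strictly convex and negative at $0$. We have the identity

$$f=\mu_1g_1+\mu_2g_2-M_\theta,\qquad\mu_{1,2}:=\tfrac12\big(\Lambda+\rho(\theta)\mp\theta/\kappa\big).\tag{11}$$

Take $\Lambda$ so large that $f$ is strictly convex and $\mu_1,\mu_2\geqslant1$ on $[-\bar\theta,\bar\theta]$. We now check the four conditions.

(R1). By (11), every point of $\Gamma$ is a KKT point with positive multipliers. The $w$-gradients of $q_0$ and $q_2$ there are $2\tau s$ and $2\tau S_2s$. They are independent when $\tau\ne0$, because $S_1$ and $S_2$ have no common eigenvector.

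(R2). If $g_1\leqslant1$ and $g_2\leqslant0$, then $-1\leqslant q_0\leqslant1/2$. Hence $|x|\leqslant2$ and $q_0^2\leqslant|g_1|+|g_2|$. By (10) and (11),

$$f+c\operatorname{dist}(x,\Gamma)^2\leqslant\sum_{i=1}^2(\mu_ig_i+|g_i|)\leqslant(\mu_1+1)\max\{g_1,0\}.$$

(R3). The arc is injective, since $\xi_2^+$ is strictly increasing by (8). The function $\ell$ does not depend on $w$, so $\ell\circ\gamma$ extends analytically across $\theta_0$. On the arc, $\ell\circ\gamma=\frac12\|\gamma-\bar x\|_A^2$ is at least a positive multiple of $|w|^2=\sigma$. As $\sigma'(\theta_0)>0$, we get $(\ell\circ\gamma)'(\theta_0)>0$.

(R4). By (7), Hermite interpolation by the $P_B$ with $\nu+1$ conditions is uniquely solvable on $[-\bar\theta,\bar\theta]$. To prescribe zeros, add simple nodes in $(\theta_1,\bar\theta)$ until the total multiplicity is $\nu$. Some nonzero $P_B$ vanishes at all the nodes, and (7) allows it no further zero.

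Theorem 2 therefore gives

$$K(m,3N-2)\geqslant(m-1)\Big\lfloor\frac{N^2+N-2}4\Big\rfloor\qquad(m,N\geqslant2).\tag{12}$$

Taking $m=2$ and $N=\lceil2\sqrt k\,\rceil$, and recalling Theorem 1, we obtain the following.

THEOREM 4. *As $n$ varies, the failure sets at stationary points of problems $(\mathcal P_2)$ are exactly the finite unions of bounded open intervals of $(0,+\infty)$. Every union of $k\geqslant1$ such intervals occurs in dimension at most $6\sqrt k+1$, with $A$ positive definite.*

REMARKS.

- If the prescribed set is bounded away from $0$, then $\bar x$ is a local maximizer. Indeed, by (3), any feasible $x$ with $f(x)>0$ puts $\frac12\|x-\bar x\|_A^2$ in $E$.
- Intervals may share endpoints. For example, given any finite grid in $(0,1)$, inclusion (1) can hold at the grid points and fail at every other point of $(0,1)$.

### 2.3. THE FAILURE SET FOR $m$ INEQUALITY CONSTRAINTS

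*An upper bound.* With $\bar x=0$, the data of $(\mathcal P_m)$ consist of at most $(m+1)(n+1)(n+2)/2$ numbers. The data for which $0$ is stationary and $E$ has exactly $k$ components form a semialgebraic set. On this set, the $2k$ endpoints of $E$ are a semialgebraic function of the data. Semialgebraic maps do not increase dimension [3], so

$$K(m,n)\leqslant(m+1)(n+1)(n+2)/4.\tag{13}$$

*A lower bound for all $m,n\geqslant2$.* For $n\geqslant4$, use (12) with $N=\lfloor(n+2)/3\rfloor\geqslant n/3$. Since $\lfloor(N^2+N-2)/4\rfloor\geqslant2N^2/9$ and $m-1\geqslant m/2$, we get $K(m,n)\geqslant mn^2/81$.

For $n=2$, take $f=g_1=|x|^2-2x_2$ and $g_2=|x|^2-2x_1$. Let $\iota$ and $w$ be the identity, and let

$$s(\theta)=(1,\theta),\qquad\gamma(\theta)=\frac{2\theta}{1+\theta^2}\,s(\theta),\qquad0\leqslant\theta\leqslant1.$$

Radial projection from $(0,1)$ onto the circle $\{g_1=0\}$ sends the disc $\{g_2\leqslant0\}$ into the quarter circle $\Gamma$. So $\operatorname{dist}(x,\Gamma)\leqslant|g_1(x)|$ on this disc, which gives (R2) with $c=1$ and $L=2$. Conditions (R1) and (R3) are immediate, and the $P_B$ are all the polynomials of degree at most two. This is a ridge of capacity $2$. Hence $K(m,3)\geqslant K(m,2)\geqslant m-1$, and the bound $mn^2/81$ holds for $n=2,3$ as well.

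*The asymptotic constant.* To approach (13), we spend a few constraints on a ridge along which almost all quadratic monomials are independent. Fix $r\geqslant2$ and $N\geqslant1$. For $z=(z_0,\dots,z_{rN})$, let

$$R(z):=\sum_{j=0}^{r-1}\ \sum_{jN\leqslant i<(j+1)N}(z_{i+1}-z_{jN}z_i)^2.$$

Its zero set is the curve

$$z_{jN+i}=\theta^{(i+1)(N+1)^j}\qquad(0\leqslant j<r,\ \ 0\leqslant i\leqslant N).\tag{14}$$

For each block $j$, consider the three quadratic forms $z_{jN}^2$, $\sum z_i^2$ and $\sum z_iz_{i+1}$, with sums over $jN\leqslant i<(j+1)N$. Collect them in $Y(z)\in\mathbb R^{3r}$. Expanding the squares shows that $R(z)=\Psi(z,Y(z))$ for a quadratic form $\Psi$.

Let $x=(z,y,\omega)\in\mathbb R^{rN+1}\times\mathbb R^{3r}\times\mathbb R$. Put $h_i:=y_i-Y_i(z)$ for $i\leqslant3r$ and $h_{3r+1}:=-\sum_{i\leqslant3r}h_i$. Define

$$g_0:=|x|^2-2\omega,\qquad g_i:=g_0+\kappa h_i\quad(1\leqslant i\leqslant3r+1),\qquad f:=\Lambda g_0-\Psi(z,y),$$

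where $\kappa>0$ is small enough that the $g_i$ are strictly convex.

The auxiliary function $g_0$ is the mean of $g_1,\dots,g_{3r+1}$, and $\Psi-R$ is a combination of the $h_i$ with polynomial coefficients. So for large $\Lambda$, the function $f$ is strictly convex and

$$f=\sum_{i=1}^{3r+1}\mu_i(x)g_i-R(z),\tag{15}$$

with polynomials $\mu_i\geqslant1$ on the unit ball.

The function $z_0$, the $rN$ differences $z_{i+1}-z_{jN}z_i$, and $g_1,\dots,g_{3r+1}$ have independent differentials at $0$. They therefore form local coordinates. Let $\gamma(\theta)$ be the point where $z_0=\theta$ and the other local coordinates vanish. Near $0$, for some $c>0$,

$$c\,|x-\gamma(z_0)|^2\leqslant R(z)+\sum_{i=1}^{3r+1}|g_i(x)|.\tag{16}$$

Add one last constraint $g_p:=|x|^2-2\eta z_0$, where $p=3r+2$ and $\eta>0$ is small. It confines $x$ to a small ball on which $0\leqslant z_0\leqslant2\eta$. Since $\theta^2\leqslant|\gamma(\theta)|^2=\theta^2+O(\theta^4)$, the analytic function $g_p\circ\gamma$ has exactly two zeros in $[0,2\eta]$. They are $\theta_0=0$ and some $\theta_1>0$; both are simple, and the function is negative between them.

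Take $\Gamma=\gamma([0,\theta_1])$, $w=z$, and $\iota$ the identity. All $p$ constraints are active at $0$ with independent gradients, so Slater's condition holds. Condition (R1) follows from (15), since $\nabla R=0$ on $\Gamma$. Condition (R3) follows from $z_0(\gamma(\theta))=\theta$ and $\ell\circ\gamma=\frac12\|\gamma\|_A^2$.

For (R2), let $g_p(x)\leqslant0$. If $z_0>\theta_1$, then

$$z_0-\theta_1=O\big(g_p(\gamma(z_0))\big)=O(|x-\gamma(z_0)|).$$

So $\operatorname{dist}(x,\Gamma)=O(|x-\gamma(z_0)|)$ in all cases, and (R2) follows from (15) and (16).

For (R4), take $\tau=\theta$ and $s=z/\theta$. By (14), products of coordinates from two different blocks give $r(r-1)N^2/2$ distinct exponents, each with two nonzero digits in base $N+1$. The square $z_0^2$ gives one more. So the $P_B$ include $\nu+1$ distinct monomials, one of which is $1$, where $\nu:=r(r-1)N^2/2$.

By Descartes' rule, a nonzero combination of $j$ monomials has at most $j-1$ positive zeros, counted with multiplicity. This gives Hermite interpolation. Given nodes of total multiplicity $\nu'\leqslant\nu$, choose $\nu'+1$ of the monomials, including $1$, and a nonzero combination of them vanishing at the nodes. It has no further positive zero. It must also involve every chosen monomial, so it does not vanish at $0$.

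We have a ridge of capacity $\nu$, and Theorem 2 gives

$$K(m,n)\geqslant(m-3r-1)\Big\lfloor\frac{r(r-1)N^2}4\Big\rfloor\qquad\text{if }m\geqslant3r+2,\ \ n\geqslant r(N+3)+2.$$

For large $\min\{m,n\}$, choose $r=\lfloor\min\{m,n\}^{1/2}\rfloor$ and $N=\lfloor(n-2)/r\rfloor-3$. Then $rN\geqslant n-2-4r$, so the right-hand side is at least $\frac14mn^2(1-O(1/r))$. Together with (13), this proves our last statement.

THEOREM 5. *For all $m,n\geqslant2$,*

$$\frac{mn^2}{81}\leqslant K(m,n)\leqslant\frac{(m+1)(n+1)(n+2)}4.$$

*Moreover, with an absolute implied constant,*

$$K(m,n)=\frac{mn^2}4\Big(1+O\big(\min\{m,n\}^{-1/2}\big)\Big).$$

## 3. Conclusion

At a stationary point, the role of $\varepsilon$ in the global optimality condition depends sharply on the number of ellipsoids:

- with one ellipsoid, failure at two values of $\varepsilon$ implies failure between them;
- with $m\geqslant2$ ellipsoids and $n\geqslant2$ variables, order $mn^2$ intervals of failure can be placed at will, and counting coefficients gives the exact asymptotic limit when $m$ and $n$ are both large.

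Our examples are small perturbations of degenerate problems, and we give no lower bound on the amount by which (1) is violated in them. We have also not determined the asymptotic constant for fixed $m$. For $m=2$, (12) and (13) place $K(2,n)/n^2$ between $1/36-o(1)$ and $3/4+o(1)$.
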